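# Trading Samples for Width: Emulating Precision Neural Networks on the Sample Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Precision Neural Networks (PNNs) filter signals on the sparse graph of the inverse covariance, whereas coVariance Neural Networks (VNNs) use the dense sample covariance. The two are spectrally equivalent when the covariance is invertible. With $T$ samples and $N\gg T$ variables it is not, and covariance filters of every order fail. We ask whether nonlinear layers can make up for the missing samples, and show that they can, at a price paid in width. For bounded-degree, well-conditioned Gaussian models, a constant-depth ReLU VNN on the unprocessed sample covariance emulates any fixed PNN on the *true* precision matrix. We also prove a lower bound that holds however the VNN is trained. For bounded depth and polynomially bounded weights, the required width is exactly of order $N/T$ when $T\ge N^{1/2+a}$, for any fixed $a>0$. It is of this order up to logarithms down to $T=\log^3N$.

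## 1. Introduction

Covariance information can enter a graph neural network in two ways. VNNs [1] convolve the input with the sample covariance. PNNs, introduced by Cavallo, Rey, Marques and Isufi [2], convolve it with the precision matrix, whose zeros describe conditional independence. As observed in [2], the two matrices share their eigenvectors, so filters of large order on one can reproduce filters on the other. The follow-up [3] makes this exact with order $N-1$.

This argument needs an invertible covariance, so it does not apply when samples are scarcer than variables. Nor do the existing guarantees. Stability bounds for VNNs [1, 4] compare a network on the sample covariance with the same network on the true one. For well-conditioned models they need $T\gtrsim N$, and they deteriorate as the width grows. The known remedies repair the graph before filtering, by thresholding [5] or by sparse precision estimation [2, 3, 6]. This leaves a basic question: *can a VNN do the work of a PNN on a graph that nobody has repaired, and how large must it be?*

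We find that samples and width can be exchanged for one another. To our knowledge, this is the first emulation guarantee for VNNs on the raw sample covariance of a well-conditioned model with $T\ll N$, and the first lower bound for deep nonlinear VNNs in that regime.

Our arguments draw on several earlier ideas. Depth–width lower bounds for graph networks appear in [7], and random node features in [8]. We use hashing as in [9], which is related to the search for large covariance entries in [10], together with random hyperplanes [11] and stochastic diagonal estimation [12]. Matrix–vector query bounds [13, 14] rely on Gaussian conditioning for Wishart matrices, as we do. They allow arbitrary computation between queries, whereas our bound comes from the node-wise computation of a VNN. That restriction also underlies the asymptotic bounds for first-order methods in [15].

Our contributions are the following.

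**(C1)** We construct a constant-depth VNN that emulates any given PNN with width $O((N/T)\log(2N/T))$, and with width $O(N/T)$ when $T\ge N^{1/2+a}$.

**(C2)** We prove a finite-sample lower bound for every VNN with bounded weights, even if the weights depend on the samples and on the true precision.

**(C3)** We deduce the optimal order of the width, and show that nonlinearity is essential to attain it.

## 2. Precision and CoVariance Neural Networks

**Preliminaries.** Fix $d\ge1$ and $M\ge2$. Let $\mathcal P$ be the set of symmetric $N\times N$ matrices $\Theta_0$ with eigenvalues in $[1/M,M]$ and at most $d$ nonzero off-diagonal entries per row. Write $C_0=\Theta_0^{-1}$, with entries $C_{ij}$.

The data are $X=C_0^{1/2}Z$, where $Z\in\mathbb R^{N\times T}$ has independent standard Gaussian entries and $T\le N$. The sample covariance is $\hat C=XX^\top/T$, and the test signal $x\sim\mathcal N(0,C_0)$ is independent of $X$. We put $r=N/T$ and $\|v\|_N=\|v\|_2/\sqrt N$.

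**Network definition.** A network with shift operator $S$, depth $L$ and order $K\ge1$ starts from $U^{(0)}=x$ and computes
$$U^{(\ell)}=\sigma\Big(\sum_{k=0}^K S^kU^{(\ell-1)}W_k^{(\ell)}+\mathbf 1\,b^{(\ell)\top}\Big),\qquad \ell=1,\dots,L. \tag{1}$$
The activation is 1-Lipschitz with $|\sigma(0)|\le1$, and it is omitted in the last layer, which has one feature. The width $F$ is the largest number of features in a layer. This is the architecture of [1, 2] before the readout, with biases. The weights are the entries of all $W_k^{(\ell)}$ and $b^{(\ell)}$.

We write $\Phi(x,\Theta_0)$ for a PNN, where $S=\Theta_0$, and $\Psi(x,\hat C)$ for a VNN, where $S=\hat C$. A VNN makes at most $m=LKF$ matrix–vector products with $\hat C$.

**A graph-free baseline.** The simplest PNN is the single shift $\Theta_0x$. The best prediction of $[\Theta_0x]_i$ from $x_i$ alone is $x_i/C_{ii}$, with average squared error
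$$R_0=\frac1N\sum_i\Big([\Theta_0]_{ii}-\frac1{C_{ii}}\Big).$$
For example, if $\Theta_0$ has unit diagonal and weight $1/2$ on a maximum matching, then $\Theta_0\in\mathcal P$ and $R_0\ge1/5$ for $N\ge5$.

**Connection to spectral filtering.** Every spectral function of $\hat C$ has the form $\alpha I+R$ with $\operatorname{rank}R\le T$. This includes filters of any order, the pseudoinverse and ridge-regularized inverses. All of them barely improve on the baseline.

**Proposition 1.** *If $\alpha$ and $R$ depend only on $X$, and $\operatorname{rank}R\le T$, then $\mathbb E\|(\alpha I+R)x-\Theta_0x\|_N^2\ge R_0-M^3T/N$.*

**Proof.** Since $R_0\le M$, we may assume $T<N$. Condition on $X$, and let $\Pi$ be a rank-$T$ orthogonal projector with $\Pi R=R$. The unnormalized error is at least $\mathbb E\|(I-\Pi)(\alpha I-\Theta_0)x\|_2^2$. This quadratic in $\alpha$ is minimized at $\operatorname{tr}(I-\Pi)/\operatorname{tr}((I-\Pi)C_0)\in[1/M,M]$. At that value, removing $I-\Pi$ adds at most $TM^3$, and the resulting quantity is at least $NR_0$. ∎

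## 3. Emulation of PNNs on the Sample Covariance

### 3.1. Construction

A product $\hat Cu$ accumulates noise from all $N$ nodes, with variance of order $r$ per entry. We remove this noise in three steps.

**Step 1.** We spread the signal over many features. One method groups the nodes by the value of $x_j$, sends each small group through its own feature, and thresholds the results. A second method avoids a logarithmic factor. It uses $\hat C$ to give the nodes random signs that are correlated between neighbors, and multiplies by these signs before and after a shift.

**Step 2.** Step 1 only applies entrywise distortions of $C_0$. We show that the matrices a VNN can apply are closed under both matrix and entrywise products.

**Step 3.** We use both products to invert the covariance and to threshold the inverse. This yields a block that applies $\Theta_0$, which replaces each shift of the PNN.

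### 3.2. Theoretical Analysis

**Theorem 1.** *Fix $d$, $M$, a PNN $\Phi$, $\varepsilon>0$ and $a\in(0,1/2)$. There is a constant $c$ such that, for $N\ge c$ and $\log^3N\le T\le N$, some ReLU VNN $\Psi$ with random weights satisfies*
$$\sup_{\Theta_0\in\mathcal P}\mathbb E\,\|\Psi(x,\hat C)-\Phi(x,\Theta_0)\|_N^2\le\varepsilon .$$
*It has order $1$, depth at most $c$, weights at most $N^c$ in absolute value, and width*
$$F\le c\,r\log(2r)\quad\text{in general},\qquad F\le c\,r\quad\text{if }T\ge N^{1/2+a}.$$
*The weights are independent of $(X,x)$, and their law does not depend on $\Theta_0$.*

**Proof.** See Appendix B.

Theorem 1 needs no incoherence condition and no lower bound on the edge weights. It also allows $C_0$ to be dense. The guarantee passes to any readout that is Lipschitz in $\|\cdot\|_N$. The next result shows that the width cannot be reduced.

**Theorem 2.** *Let $\Theta_0$ have eigenvalues in $[1/M,M]$. Consider any VNN whose weights are bounded in absolute value by $B\ge1$. The weights may depend on $X$, on $\Theta_0$, and on further randomness, provided that $x$ is independent of the pair formed by $X$ and the weights. With $m=LKF$ and $\Lambda=LK\log(2NB)$,*
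$$\mathbb E\,\|\Psi(x,\hat C)-\Theta_0x\|_N^2\ \ge\ R_0-c\,\frac{mT+m\min\{m,T\}\,\Lambda}{N},$$
*where $c$ depends only on $M$.*

**Proof.** See Appendix C.

Thus, as long as $m\Lambda\le T$, each product with $\hat C$ improves on the baseline by at most $O(T/N)$.

**Corollary 1.** *Let $\Phi(x,\Theta_0)=\Theta_0x$ and $\varepsilon\le1/10$, and fix a constant $c_*$ at least as large as that of Theorem 1. Let $F^*$ be the least width of a possibly random ReLU VNN with $L,K\le c_*$, weights bounded by $N^{c_*}$, and error at most $\varepsilon$ on $\mathcal P$. For large $N$,*
$$F^*\asymp\frac NT\quad\text{if }N^{1/2+a}\le T\le N,$$
$$\frac{N}{T\log N}\lesssim F^*\lesssim\frac NT\log\frac{2N}T\quad\text{if }\log^3N\le T\le N.$$

**Proof.** The upper bounds are Theorem 1. For the matching example, Theorem 2 forces $FT+F\min\{F,T\}\log N\gtrsim N$. Hence $F\gtrsim N/(T\log N)$, and also $F\gtrsim\min\{N/T,\sqrt{N/\log N}\}$. This minimum is $N/T$ when $T\ge\sqrt{N\log N}$. ∎

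Corollary 1 measures what is gained by estimating the graph first. The estimator of [6] is consistent in spectral norm on $\mathcal P$ once $T/\log N\to\infty$, so a PNN of fixed size on that estimate needs only slightly more than $\log N$ samples. A VNN of fixed size with polynomially bounded weights needs order $N$ samples.

## 4. Conclusion

We showed that a nonlinear VNN can remove the noise from its own graph and emulate a PNN with far fewer samples than variables. The product of width and sample size must be of order $N$, and this suffices. The results concern node-level representations. They do not show that gradient training finds the emulating weights, and the constant in Theorem 1 is not practical. Closing the logarithmic gap for $T\le N^{1/2+o(1)}$ remains open.

## Appendix A. Auxiliary Results

We use four published facts, in which $c$ is absolute.

**(F1)** [16, Theorem 1] Let $Y_1,\dots,Y_N$ be jointly Gaussian centered vectors whose joint covariance is at most $p$ times its block diagonal. Then $\mathbb E\prod_if_i(Y_i)\le\prod_i(\mathbb Ef_i(Y_i)^p)^{1/p}$ for measurable $f_i\ge0$.

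**(F2)** [17] We have $\mathbb P(\|Z\|_2>3\sqrt N)\le e^{-N/2}$. For a fixed index set $I$, with probability at least $1-2e^{-t}$,
$$\|(\hat C-C_0)_{II}\|_2\le cM\big(\sqrt{(|I|+t)/T}+(|I|+t)/T\big).$$

**(F3)** (Hanson–Wright [17]) Let $Z'$ be a standard Gaussian $N\times n$ matrix and let $A$ be fixed. With probability at least $1-2e^{-t}$,
$$|\operatorname{tr}(AZ'Z'^\top)-n\operatorname{tr}A|\le c(\|A\|_F\sqrt{nt}+\|A\|_2t).$$

**(F4)** [18] A nonzero polynomial $Q$ of degree at most three in Gaussian variables satisfies $\mathbb P(|Q|\le t(\mathbb EQ^2)^{1/2})\le ct^{1/3}$.

## Appendix B. Proof of Theorem 1

We treat two regimes, each with a width budget $w$.

- **Regime I:** $\log^3N\le T\le N$ and $w=r\log(2r)$, with limits taken as $N\to\infty$.
- **Regime II:** $N^{1/2+a}\le T\le N$ and $w=r$, with limits taken as $r\to\infty$.

It suffices to reach error $\varepsilon+o(1)$ with width $O(w)$ in each regime, for every $\varepsilon>0$. Indeed, Regime I already gives width $O(r)$ when $r$ is bounded.

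Constants $c$ may depend on $d,M,a,\Phi$ and on accuracy parameters already fixed, but never on $N,T,\Theta_0$. All limits are uniform in $\Theta_0$. We write $\odot$ for the entrywise product and $\psi[A]$ for $\psi$ applied entrywise. The norms $\|A\|_\infty$ and $\|A\|_{2,\infty}$ are the largest $\ell_1$ and $\ell_2$ norms of a row.

Approximate $1/t$ by a polynomial on $[1/M,M]$. For each $\eta\in(0,1)$ this gives a polynomial $S$ in $\Theta_0$ such that
$$\|S-C_0\|_2\le\eta,\qquad S\text{ has at most }D=D(\eta)\text{ nonzero entries per row}. \tag{2}$$
In particular $\sum_j\min\{C_{ij}^2,\tau^2\}\le D\tau^2+\eta^2$, so
$$\max_i\sum_j\min\{C_{ij}^2,\tau^2\}\to0\quad\text{as }\tau\to0,\text{ uniformly in }N\text{ and }\Theta_0. \tag{3}$$

### B.1. Realizable matrices

A *module* is a random ReLU VNN of order one with two input features $(x,u)$. It has depth at most $c$, width at most $cw$, and weights bounded by $N^c$ whose law does not depend on $\Theta_0$.

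Consider a matrix $A=A(\Theta_0)$ with uniformly bounded absolute row and column sums. We call it *realizable* if, for every $\varepsilon>0$, some module $\mathcal M$ satisfies
$$\mathbb E\|\mathcal M(x,u)-Au\|_N^2\le\varepsilon+o(1)$$
uniformly over random $u\in[-1,1]^N$ such that $(X,x,u)$ is independent of the weights. In particular, $u$ may depend arbitrarily on $X$ and $x$.

The entries of $Au$ are bounded, so the output can be clipped to their range. It therefore suffices to bound the expectation of $\|\mathcal M(x,u)-Au\|_1/N$ outside an event of small probability.

ReLU layers can carry features forward, since $t=t_+-(-t)_+$. They can also approximate any continuous node-wise function on a compact box, with constant size. Distinct modules always receive independent weights.

**Lemma 1.** *The identity is realizable. Realizable matrices are closed under linear combinations, matrix products and entrywise products. They are also closed under uniform limits in $\|\cdot\|_\infty$ that have bounded column sums. If $A$ is realizable and $\psi$ is continuous and vanishes near zero, then $\psi[A]$ is realizable.*

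**Proof.** The identity, linear combinations and limits are immediate. For $AA'$, clip and rescale the output of a module for $A'$ and feed it to a module for $A$. The first error is amplified by at most $\|A\|_2\le c$.

For $A\odot A'$, let $g_j=\cos(\omega x_j+\vartheta)$, where $\omega$ and $\vartheta$ are independent and uniform on $[-\Omega,\Omega]$ and $[0,2\pi]$. Then
$$2\,\mathbb E_{\omega,\vartheta}\big[(A'g)\odot A(g\odot u)\big]_i=\sum_{j,l}A_{ij}A'_{il}u_j\,\frac{\sin\Omega(x_j-x_l)}{\Omega(x_j-x_l)},$$
where the fraction equals one for $j=l$. Those terms sum to $[(A\odot A')u]_i$. For $j\ne l$, the density of $x_j-x_l$ is bounded, so the fraction has second moment at most $c/\Omega$. By Minkowski's inequality, the remaining terms have total second moment at most $c/\Omega$.

Averaging $n$ independent draws of $(\omega,\vartheta)$ adds variance at most $c/n$. Fix $\Omega$ and $n$ large. Implement the cosines on a large fixed interval and the scalar products by clipped node-wise networks, and implement $A,A'$ by modules. The total error is then arbitrarily small.

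Finally, approximate $\psi(t)/t$ uniformly by a polynomial $q$ on a fixed interval containing the entries of $A$. Applying $tq(t)$ entrywise to $A$ gives a realizable matrix that is close to $\psi[A]$ in $\|\cdot\|_\infty$. ∎

### B.2. Denoising by grouping

Split a fixed interval into $J\le N^2$ equal bins of length $h$. Let $\phi_b$ be a trapezoid supported in bin $b$ and equal to one outside two margins, with all margins of total length at most $N^{-2}$. Each $\phi_b$ takes four ReLUs. With probability $1-o(1)$, no $x_j$ falls in a margin.

Any $n$ coordinates of $x$ have joint density at most $M^{n/2}$. A given bin thus contains $n$ or more of them with probability at most $(eNh\sqrt M/n)^n$. Hence, with probability $1-o(1)$, every bin contains at most
$$n_*=\lceil e^2Nh\sqrt M+3\log N\rceil \tag{4}$$
coordinates.

**Lemma 2.** *In Regime I, $C_0^{\odot k}$ is realizable for each $k\ge3$.*

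**Proof.** Splitting $u$ into positive and negative parts, assume $u\in[0,1]^N$. Compute node-wise a vector $v\in[0,1]^N$ with $|v_j^k-u_j|\le\varepsilon$. Choose a bounded piecewise linear $\psi$ that vanishes on some interval $[-\tau,\tau]$ and satisfies $|\psi(t)-t^k|\le\varepsilon t^2$ on $[-M,M]$. Since $\sum_jC_{ij}^2\le M^2$,
$$\Big|\sum_j\psi(C_{ij}v_j)-[C_0^{\odot k}u]_i\Big|\le\varepsilon(M^2+M^k). \tag{5}$$

Split $[-R,R]$ into $J=\lceil\beta r\log(2r)\rceil$ bins, and let $I_b$ be the set of nodes in bin $b$. The module outputs
$$\sum_b\psi(\hat Cv^b),\qquad v^b=\min\{v,\phi_b(x)\}.$$
If no $x_j$ is in a margin, $v^b$ is the restriction of $v$ to $I_b$. Take $S$ from (2) with $\eta<\tau/4$. We choose $\eta$, then $R$, then $\beta$, and bound three error terms.

**Term 1: replacing $\hat C$ by $S$.** Put $\nu=1+4(M+1)^2/\tau^2$ and $s=\lceil(\nu+1)n_*\rceil$. By (4),
$$\frac{s\log(eN/s)}T\le c\,\frac{\log\beta}\beta+o(1).$$
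Take $\beta$ large, apply (F2) with $t=2s\log(eN/s)$, and use a union bound. With probability $1-o(1)$, we get $\|(\hat C-S)_{II}\|_2\le2\eta$ for all $|I|\le s$.

Fix a bin with $n=|I_b|\ge1$ and put $e=(\hat C-S)v^b$. Applying this estimate to $I\cup I_b$ gives $\|e_I\|_2\le2\eta\sqrt n$ whenever $|I|\le\nu n$. Since $\eta<\tau/4$, fewer than $n$ entries of $e$ exceed $\tau/2$ in absolute value. At most $(\nu-1)n$ entries of $Sv^b$ do so.

At every other node, both $\psi(\hat Cv^b)$ and $\psi(Sv^b)$ vanish. By Cauchy–Schwarz,
$$\|\psi(\hat Cv^b)-\psi(Sv^b)\|_1\le2\operatorname{Lip}(\psi)\sqrt\nu\,\eta n.$$
The sum over bins is at most $2\operatorname{Lip}(\psi)\sqrt\nu\,\eta N$.

**Term 2: collisions.** If the nodes $j$ with $S_{ij}\ne0$ all lie in distinct bins, then
$$\sum_b\psi([Sv^b]_i)=\sum_j\psi(S_{ij}v_j).$$
This condition fails with probability at most $D\max_j\mathbb P(|x_j|>R)+cD^2R/J+o(1)$. Both sides are always bounded by $D\sup|\psi|$. The expected discrepancy is thus arbitrarily small when $R$ and then $\beta$ are large.

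**Term 3: replacing $S$ by $C_0$.** In each row, at most $2(M+1)^2/\tau^2$ indices have $\psi(S_{ij}v_j)\ne\psi(C_{ij}v_j)$. The row of $S-C_0$ has Euclidean norm at most $\eta$. The discrepancy is therefore at most $2\operatorname{Lip}(\psi)(M+1)\eta/\tau$.

Together with (5), these bounds prove the lemma. ∎

### B.3. Denoising by correlated signs

Let $\rho_{ij}=C_{ij}/\sqrt{C_{ii}C_{jj}}$ and $\kappa_{ij}=\frac2\pi\arcsin\rho_{ij}$. Note that $|\kappa_{ij}|\le|\rho_{ij}|\le M|C_{ij}|$.

**Lemma 3.** *In Regime II, $C_0\odot\kappa^{\odot k}$ is realizable for each integer $k\ge4+2/a$.*

**Proof.** Split $[0,1]$ into $J=\lceil r^a\rceil$ bins, so that $J^2\le4r$. Define the $N\times J$ matrix $H_{jb}=\phi_b(x_j)-\phi_b(-x_j)$, which has at most one nonzero entry per row.

Take independent weights $\gamma_{fl}\sim\mathcal N(0,I_J)$ for $f\le n=\lceil\beta r\rceil$ and $l\le k$. The module outputs
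$$\frac1n\sum_{f=1}^ns_f\odot\hat C(s_f\odot u),\qquad s_f=\bigodot_{l=1}^k\operatorname{sign}(\hat CH\gamma_{fl}). \tag{6}$$

Let $\hat\rho$ be the correlation matrix associated with $G=\hat CHH^\top\hat C$. Put $\hat{\mathcal K}=(\frac2\pi\arcsin[\hat\rho])^{\odot k}$ and $\mathcal K=\kappa^{\odot k}$. By the arcsine formula for Gaussian signs, $\mathbb E[s_fs_f^\top\mid X,x,u]=\hat{\mathcal K}$. The conditional mean of (6) is therefore $(\hat C\odot\hat{\mathcal K})u$.

**Step 1: $\hat\rho$ is close to $\rho$.** Put $V=C_0^{1/2}H$ and $t=\|V\|_F^2$. With probability $1-o(1)$, the signal $x$ lies in the event
$$\mathcal G=\{\|V\|_2^2\le cN/J,\ t\ge N/c\}.$$
The first condition follows from (4), since $H^\top H$ is diagonal. For the second, each row of $H$ has norm one with probability bounded below. By (F1) with $p=M^2$, the expectation of $\exp(-\|H\|_F^2/p)$ is exponentially small in $N$, and Markov's inequality applies.

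Each $H_{jb}$ is symmetric and bounded by one. By (F1) again, $\sum_j\alpha_jH_{jb}$ is sub-Gaussian with variance proxy $M^2\|\alpha\|_2^2$ for fixed $\alpha$. Hence $\|V^\top y\|_2$ has $L^q$ norm at most $c_q\sqrt J$ for every fixed unit vector $y$.

For such $y$, rotation invariance gives
$$ZZ^\top y\overset{\rm law}=\chi g+(\chi^2-\chi\,g^\top y)\,y,$$
where $\chi^2$ is chi-square with $T$ degrees of freedom, $g\sim\mathcal N(0,I_N)$, and $\chi,g,x$ are independent. By Gaussian concentration, $\|V^\top g\|_2-\sqrt t$ has conditional $L^q$ norm at most $c_q\|V\|_2$. Consequently, in $L^q$ restricted to $\mathcal G$,
$$\frac{\|V^\top ZZ^\top y\|_2}{\sqrt{Tt}}=1+O_q\big(T^{-1/2}+J^{-1/2}+\sqrt{J/r}\big)=1+O_q(J^{-1/2}).$$

Take $y$ proportional to $C_0^{1/2}e_i$ and to $C_0^{1/2}(e_i\pm e_j)$, and polarize. This gives $(T/t)G_{ij}=C_{ij}+O_q(J^{-1/2})$. Correlations are bounded by one and $C_{ii}\ge1/M$, so
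$$\mathbb E\big[|\hat\rho_{ij}-\rho_{ij}|^q\mathbf 1_{\mathcal G}\big]\le c_qJ^{-q/2}. \tag{7}$$
Taking $q=2k$ yields
$$\mathbb E\big[\|\hat{\mathcal K}\|_F^2\mathbf 1_{\mathcal G}\big]\le c(N+N^2J^{-k}). \tag{8}$$

**Step 2: the mask removes the sampling noise.** Fix $x\in\mathcal G$. Choose $E\in\mathbb R^{N\times J}$ with orthonormal columns whose span contains the range of $V$, and put $P=I-EE^\top$. Let $Q\in\mathbb R^{T\times J}$ be an orthonormal basis of the range of $Z^\top E$, and let $Q_\perp$ complete it. Both are chosen as functions of $E^\top Z$.

The matrix $\hat CH=C_0^{1/2}(ZQ)(Q^\top Z^\top E)E^\top V/T$ is determined by $(E^\top Z,ZQ)$, and hence so is $\hat{\mathcal K}$. Given this pair, $ZQ_\perp$ has the law of $PZ'$, with $Z'$ standard Gaussian of size $N\times(T-J)$.

For $u,v\in\{\pm1\}^N$, put $A=C_0^{1/2}\operatorname{diag}(u)\hat{\mathcal K}\operatorname{diag}(v)C_0^{1/2}$, so that $\|A\|_F\le M\|\hat{\mathcal K}\|_F$. Then
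$$\begin{aligned}v^\top\big((\hat C-C_0)\odot\hat{\mathcal K}\big)u={}&\frac{\operatorname{tr}(AZQQ^\top Z^\top)}T+\Big[\frac{T-J}T\operatorname{tr}(AP)-\operatorname{tr}A\Big]\\&+\frac{\operatorname{tr}(PAPZ'Z'^\top)-(T-J)\operatorname{tr}(PAP)}T.\end{aligned}$$

When $\|Z\|_2\le3\sqrt N$, the first two terms are at most $9Jr\|A\|_2$ and $2Jr\|A\|_2$ in absolute value. By (F3), the third is at most $cr\|A\|_F$, except with probability $2e^{-2N}$. A union bound over the $4^N$ pairs and convexity give, with probability $1-o(1)$,
$$\sup_{u\in[-1,1]^N}\frac1N\big\|\big((\hat C-C_0)\odot\hat{\mathcal K}\big)u\big\|_1\le\frac{cJr\|\hat{\mathcal K}\|_F}N. \tag{9}$$

By (8), the right side has expectation at most $c(Jr/\sqrt N+rJ^{1-k/2})$ on $\mathcal G$. This tends to zero, because $r\le N^{1/2-a}$ gives $Jr\le2N^{1/2-a/2}$, and $r\le J^{1/a}$ gives $rJ^{1-k/2}\le1/J$.

**Step 3: bias and variance.** Both $\mathcal K$ and $\hat{\mathcal K}$ are correlation matrices. By Schur's inequality, entrywise multiplication by either does not increase the spectral norm. With $S$ from (2), it follows that
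$$\big\|\big((C_0-S)\odot(\hat{\mathcal K}-\mathcal K)\big)u\big\|_N\le2\eta.$$
The matrix $S$ has at most $D$ nonzero entries per row, all bounded. By (7) and uniform continuity of the arcsine, $\|(S\odot(\hat{\mathcal K}-\mathcal K))u\|_1/N$ has expectation $o(1)$ on $\mathcal G$. Since $\eta$ is arbitrary, (9) shows that the conditional mean of (6) approaches $(C_0\odot\mathcal K)u$.

With probability $1-o(1)$, we have $\|\hat C\|_2\le9Mr$ and the left side of (9) is at most one. The conditional variance of (6), measured in $\|\cdot\|_N^2$, is then at most
$$\frac{\|\hat C\|_2\,u^\top(\hat C\odot\hat{\mathcal K})u}{nN}\le\frac{9M(M+1)}\beta,$$
which is small for large $\beta$.

**Step 4: implementation.** Given $x\in\mathcal G$, each entry of $\hat CH\gamma_{fl}$ is a cubic Gaussian polynomial with second moment at least $C_{ii}t/T\ge1/c$. By (F4), with probability $1-o(1)$ all these entries exceed $N^{-9}$ in absolute value. A ramp of slope $N^9$ then computes their signs exactly.

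For $s=\pm1$ and $|y|\le N^2$, we have $sy=|y+N^2s|-N^2$, so each multiplication by a sign takes two ReLUs. Clipping the Gaussian weights to $[-N,N]$ matters only with probability $o(1)$. Thus (6) is computed, with probability $1-o(1)$, by a module of width $O(J+kn)=O(r)$. ∎

### B.4. From the covariance to the PNN

**Approximating $C_0$.** We claim that $C_0$ is a uniform limit of realizable matrices in $\|\cdot\|_{2,\infty}$.

In Regime I, let $\psi_\tau$ be soft thresholding at level $\tau$. Approximate $\psi_\tau(t)/t^3$ by polynomials and use $\sum_j|C_{ij}|^3\le M^3$. Lemmas 1 and 2 show that $\psi_\tau[C_0]$ is realizable, and (3) gives the claim.

In Regime II, let $f:[-1,1]\to[0,1]$ be continuous, zero near the origin, and equal to one for $|t|\ge\tau$. Put $k_0=\lceil4+2/a\rceil$. Approximate $f(t)/t^{k_0}$ by polynomials and use $\sum_j|C_{ij}||\kappa_{ij}|\le M^3$. Lemmas 1 and 3 show that $C_0\odot f[\kappa]$ is realizable. This matrix differs from $C_0$ only where $|C_{ij}|\le\pi M\tau/2$, and there by at most $|C_{ij}|$. Again (3) gives the claim.

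**Realizing $\Theta_0$.** For any $A$ and $A'$,
$$\|C_0^{k+1}-AA'\|_{2,\infty}\le M\|C_0^k-A\|_{2,\infty}+\|A\|_\infty\|C_0-A'\|_{2,\infty}.$$
Choosing $A$ first and $A'$ second, induction extends the claim to every polynomial in $C_0$. Such polynomials approximate $\Theta_0$ uniformly in spectral norm. Hence, for each $\delta>0$, some realizable $A$ is within $\delta$ of $\Theta_0$ in every entry.

The soft-thresholded matrix $\psi_\delta[A]$ is realizable and vanishes wherever $\Theta_0$ does. It satisfies $\|\psi_\delta[A]-\Theta_0\|_\infty\le2\delta(d+1)$. By Lemma 1, $\Theta_0$ is realizable.

**Final bound.** Since $\|\Theta_0\|_\infty\le(d+1)M$, every intermediate vector $v$ of the PNN satisfies $\max_i\mathbb Ev_i^4\le c$. Clipping $v$ to $[-R,R]$ thus costs at most $c/R^2$ in mean square.

Suppose a VNN computes an approximation $\hat v$ of $v$. Clip $\hat v$ to $[-R,R]$ and apply a fresh, rescaled module for $\Theta_0$, choosing its accuracy after $R$. The result approximates $\Theta_0v$, with the previous error amplified by at most $M$. Likewise, clipping followed by a piecewise linear approximation of $\sigma$ approximates $\sigma(v)$. Affine combinations are exact. Induction over the finitely many operations of $\Phi$ proves Theorem 1. ∎

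## Appendix C. Proof of Theorem 2

Here constants depend only on $M$. We may assume $m\le N$, since otherwise the bound is trivial. Define
$$\xi_i=[\Theta_0x]_i-\frac{x_i}{C_{ii}},\qquad\operatorname{gain}(f)=\|\xi\|_2^2-\|f-\Theta_0x\|_2^2.$$
Since $\mathbb E\|\xi\|_2^2=NR_0$, we must show that $\mathbb E\operatorname{gain}(\Psi)\le c(mT+m\min\{m,T\}\Lambda)$.

We first show that node-wise predictors are exponentially unlikely to gain. We then compare the VNN with a finite family of such predictors.

**Lemma 4.** *Let $f_i=f_i(x_i,\omega)$, where $\omega$ is independent of $x$. Then $\mathbb P(\operatorname{gain}(f)\ge s)\le e^{-\theta s}$, where $\theta=1/(12M^5)$.*

**Proof.** Condition on $\omega$ and put $h_i=f_i-x_i/C_{ii}$, so that $\operatorname{gain}(f)=2h^\top\xi-\|h\|_2^2$. Let $\xi'$ be $\xi$ plus an independent standard Gaussian vector.

For each $i$, the variables $x_i$ and $\xi_i'$ are independent, and $v_i=\operatorname{Var}\xi'_i$ lies in $[1,2M]$. The covariance of $(x,\xi')$ has norm at most $M+M^3+1\le3M^3$. Thus (F1) applies to the pairs $(x_i,\xi'_i)$ with $p=3M^4$. By Jensen's inequality and (F1),
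$$\mathbb Ee^{\theta\operatorname{gain}(f)}\le\mathbb E\prod_ie^{\theta(2h_i\xi_i'-h_i^2)}\le\prod_i\Big(\mathbb Ee^{p\theta h_i^2(2p\theta v_i-1)}\Big)^{1/p}\le1.$$
Markov's inequality finishes the proof. ∎

**Lemma 5.** *Let $m\le T$ and $\delta\in(0,1]$. Suppose each of $v_1,\dots,v_m\in\mathbb R^N$ is a fixed measurable function of $x$ and the earlier answers $ZZ^\top v_s$. There are random $N\times m$ matrices $G$ and $\tilde G$ with the following properties.*

1. *$ZZ^\top v_t=GG^\top v_t$ for all $t$, and $\|G\|_2\le\|Z\|_2$.*
2. *$\|\tilde G-G\|_F\le\delta m$ on an event of probability at least $1/2$ that is independent of $(x,Z)$.*
3. *If $G_0$ is standard Gaussian and independent of $x$, then for every measurable set $\mathcal A$,*
$$\mathbb P((x,\tilde G)\in\mathcal A)^2\le2^{mT}\delta^{-m^2}\,\mathbb P((x,G_0)\in\mathcal A).$$

**Proof.** Fix $x$. Orthonormalize the queries successively into $e_1,\dots,e_m$, choosing a new direction measurably whenever a query lies in the earlier span. Orthonormalize the vectors $Z^\top e_t$ into $q_1,\dots,q_m$, and let $G$ have columns $g_t=Zq_t$.

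Since $Z^\top v_t\in\operatorname{span}(q_1,\dots,q_t)$, we have $ZZ^\top v_t=\sum_{s\le t}g_sg_s^\top v_t$. This proves (1) and shows that $e_{t+1}$ is a function of $g_1,\dots,g_t$.

Let $P_t$ and $P'_t$ project onto the orthogonal complements of $e_1,\dots,e_t$ and of $q_1,\dots,q_t$. We show by induction that, given $(q_s,g_s)_{s<t}$,
$$Z\overset{\rm law}=\sum_{s<t}g_sq_s^\top+P_{t-1}Z'P'_{t-1},$$
with $Z'$ a fresh standard Gaussian matrix.

Under this law, $q_t$ is the direction of $P'_{t-1}Z'^\top e_t$. The norm $\chi$ of that vector has the chi distribution with $T-t+1$ degrees of freedom. Moreover,
$$g_t=\chi e_t+P_tZ'q_t,$$
and $P_tZ'$ is independent of $Z'^\top e_t$. The remaining part of $Z$ is $P_tZ'P'_t$, which is independent of $g_t$ given $q_t$. This continues the induction.

Now let $\tilde G$ have columns $\tilde g_t=g_t+\delta\sum_{s<t}\zeta_{ts}e_s$, with independent standard Gaussians $\zeta_{ts}$. Markov's inequality gives (2).

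Since $g_t=P_{t-1}\tilde g_t$, the vectors $e_1,\dots,e_t$ are functions of $\tilde g_1,\dots,\tilde g_{t-1}$. Given these, $\tilde g_t$ has independent coordinates in an orthonormal basis extending $e_1,\dots,e_t$. The first $t-1$ are $\mathcal N(0,\delta^2)$, the next is chi with $n=T-t+1$ degrees of freedom, and the rest are standard Gaussian.

Under $\mathcal N(0,1)$, the likelihood ratios of the first two types have second moments
$$\frac1{\delta\sqrt{2-\delta^2}}\le\frac1\delta,\qquad\frac{2\sqrt\pi\,\Gamma(n-\frac12)}{\Gamma(n/2)^2}\le2^n.$$
For the last inequality, the left side equals $2$ and $\pi$ at $n=1,2$, and grows by a factor less than $4$ from $n$ to $n+2$.

Integrating out the columns in reverse order, the likelihood ratio of $\tilde G$ to $G_0$ has second moment at most $2^{mT}\delta^{-m^2}$. Cauchy–Schwarz gives (3). ∎

**Discretization.** Let $\mathcal E=\{\|Z\|_2\le3\sqrt N,\ \|x\|_2\le2\sqrt{MN}\}$, whose complement has probability at most $2e^{-N/2}$. Since the gain is at most $\|\xi\|_2^2$, the complement contributes at most $c$ to its expectation.

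On $\mathcal E$ we have $\|\xi\|_2\le c\sqrt N$. Changing a predictor with nonnegative gain by at most $2/\sqrt N$ in Euclidean norm thus lowers its gain by at most $c$.

List the products made by the VNN as $y_t=\hat Cu_t$ for $t\le m$, padding with zero queries if needed. Let $\Psi^\circ(x,Y)$ be the network in which these products are replaced by the columns of an external matrix $Y$. Then
$$\Psi=\Psi^\circ(x,[y_1,\dots,y_m]),$$
and the $i$th output of $\Psi^\circ$ depends only on $x_i$ and the $i$th row of $Y$.

On $\mathcal E$, we have $\|\hat C\|_2\le9MN$, so each layer enlarges norms and perturbations by a factor at most $e^{cK\log(2NB)}$. By induction over the layers, the following are all at most $e^{c\Lambda}$:

- the norms of the $u_t$;
- the Lipschitz constant of $\Psi^\circ$ in $Y$;
- the Lipschitz constant of $\Psi$ in the weights.

**Case $m>T$.** Condition on $X$ and the weights. We have $Y=XA$ with $A=X^\top[u_1,\dots,u_m]/T\in\mathbb R^{T\times m}$. On $\mathcal E$, rounding $A$ to a fixed grid of $e^{cmT\Lambda}$ points changes the output by at most $1/\sqrt N$. For each grid point $A'$, Lemma 4 applies to $\Psi^\circ(x,XA')$. Therefore, for $s\ge0$,
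$$\mathbb P(\operatorname{gain}(\Psi)\ge s+c,\ \mathcal E)\le e^{cmT\Lambda-\theta s}. \tag{10}$$

**Case $m\le T$.** The network has at most $3m^2$ weights. On $\mathcal E$, rounding them to a fixed grid of $e^{cm^2\Lambda}$ points changes the output by at most $1/\sqrt N$.

Fix one grid point, and apply Lemma 5 with $v_t=C_0^{1/2}u_t$. Then $Y=C_0^{1/2}GA$, where $A=G^\top[v_1,\dots,v_m]/T$ is only $m\times m$. Take $\delta=e^{-c\Lambda}$ with $c$ large. On $\mathcal E$ and the event in (2), the output is within $1/\sqrt N$ of
$$\Psi^\circ(x,C_0^{1/2}\tilde GA')$$
for some $A'$ in a fixed grid of $e^{cm^2\Lambda}$ points.

With $G_0$ in place of $\tilde G$, each of these predictors satisfies Lemma 4. We take a union bound over $A'$, transfer it to $\tilde G$ by (3), and pay a factor $2$ for the event in (2). A union bound over the weight grid then gives
$$\mathbb P(\operatorname{gain}(\Psi)\ge s+c,\ \mathcal E)\le2e^{c(mT+m^2\Lambda)-\theta s/2}, \tag{11}$$
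however the weights were chosen.

**Final bound.** Integrating (10) or (11) over $s$, and adding the contribution of the complement of $\mathcal E$, gives
$$\mathbb E\operatorname{gain}(\Psi)\le c\big(mT+m\min\{m,T\}\Lambda\big).$$
Dividing by $N$ proves Theorem 2. ∎
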